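# Local minimizers of concave production problems on trees with few path costs or few capacity scales

Claude

*Autonomous unpublished manuscript*

We consider the problem of dividing a given output among $n$ capacitated plants with concave costs when the output is shipped over a tree. This NP-hard problem contains the concave knapsack problem and capacitated lot sizing. For integer bounds, and in two cases, we compute a plan that no transfer of one unit can improve. Such a plan is an exact local minimizer of the continuous problem.

In the first case the shipping costs are piecewise linear with integer breakpoints, and need not be convex or concave. We use $O(N^4P\log(NP))$ operations, where $N$ counts plants and linear pieces and $P$ bounds the number of distinct sums of slopes along a path. For lot sizing with backlogging and constant holding and backlog rates, this is $O(n^5\log n)$ for arbitrary capacities, demands and concave production costs.

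In the second case the tree is a path and all costs are arbitrary concave functions. The algorithm is polynomial if the capacities are monotone, or if they fall into a fixed number of groups within which their ratios are polynomially bounded.

*Key words:* Concave functions, local minimizers, lot sizing, knapsack problems, tree networks, NP-hard.

## 1. Introduction

A manufacturer must meet demands $d_1,\dots,d_n$ in $n$ periods. Up to $u_k$ units can be made in period $k$, and economies of scale make the production cost $q_k$ concave. If $y_k=x_1+\dots+x_k$ is the cumulative output and $\gamma$ is the total demand, the *capacitated lot-sizing problem* is

$$\min\Big\{\sum_{k=1}^n q_k(x_k)+\sum_{k=1}^{n}h_k(y_k):\ 0\le x\le u,\ \ l\le y\le m,\ \ y_n=\gamma\Big\}. \tag{1.1}$$

Here $h_k$ is the cost of the inventory or backlog $y_k-(d_1+\dots+d_k)$.

Without the terms and bounds in $y$, this is the concave knapsack problem. The choice $q_k(x)=x(u_k-x)$ encodes subset sum, so global minimization is NP-hard (Sahni [1974]). Moré and Vavasis [1991] discovered that a local minimizer of the knapsack problem can nevertheless be found with $O(n\log n)$ operations when the $q_k$ are strictly concave and differentiable. Vavasis [1992] obtained a similar result for indefinite quadratics.

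This separation between local and global minimization fails in general. Finding a local minimizer of a quadratic over a polytope is NP-hard (Ahmadi and Zhang [2022]), and finding a stationary point is CLS-complete (Fearnley, Goldberg, Hollender and Savani [2024]). We show that the separation does extend from the knapsack problem to classical production models with an unbounded number of constraints and a nonseparable objective.

We work with a generalization of (1.1). Let $\mathcal L$ be a family of nonempty subsets of $\{1,\dots,n\}$, any two of which are nested or disjoint. Repetitions are allowed. With $x(S)=\sum_{i\in S}x_i$, consider

$$\min\Big\{f(x)=\sum_{i=1}^n q_i(x_i)+\sum_{S\in\mathcal L}h_S(x(S)):\ 0\le x\le u,\ \ l_S\le x(S)\le m_S\ (S\in\mathcal L),\ \ \sum_i x_i=\gamma\Big\}. \tag{1.2}$$

This models plants and customers on a tree. The flow on an edge equals $x(S)$ minus a constant, where $S$ is the set of plants below the edge.

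Throughout, the bounds and $\gamma$ are integers, the problem is feasible, each $q_i$ is concave, and each $h_S$ is concave between consecutive integers. The $q_i$ need not be differentiable and may include set-up costs. An *operation* is an arithmetic operation, a comparison, or the evaluation of one cost function at an integer.

Florian and Klein [1971] solved lot sizing globally in polynomial time for equal capacities. For unequal capacities the problem is NP-hard, and dynamic programming takes time polynomial in $\gamma$ rather than in $\log\gamma$. See Florian, Lenstra and Rinnooy Kan [1980] and Bitran and Yanasse [1982]. Ahmed, He, Li and Nemhauser [2016] classify related grid networks, and Ibaraki and Katoh [1988] treat tree constraints with convex costs.

Local search for concave flows is studied by Gallo and Sodini [1979], who compare adjacent extreme flows, and is surveyed by Guisewite and Pardalos [1990]. The approximation schemes of van Hoesel and Wagelmans [2001] and the approximate local search of Orlin, Punnen and Schulz [2004] allow an error proportional to the total cost. They do not produce local minimizers. We know of no earlier polynomial bound for finding a local minimizer of (1.1) with general capacities and concave production costs, either with backlog costs or with nonlinear inventory costs.

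We obtain two such bounds.

The first, Theorem 4.4, applies to all trees when the $h_S$ are piecewise linear with integer breakpoints. The number of operations does not depend on the size of the capacities or demands. It is polynomial when the slopes are integers of polynomial size, and also when they take a fixed number of arbitrary values. In particular, lot sizing with backlogging at constant rates requires $O(n^5\log n)$ operations.

The second, Theorem 5.3, applies to (1.1) with arbitrary concave $h_k$. It is polynomial in $n$ and $\log\max u_k$ when the capacities are monotone, or when they occupy a fixed number of scales of polynomial width.

Both classes contain every concave knapsack problem with integer bounds, so global minimization is NP-hard in each. We do not settle the case in which costs and capacities are both unrestricted.

Section 2 reduces local optimality to a condition on unit transfers. Section 3 gives a greedy rule that meets this condition on any tree. A direct evaluation of the rule may require exponentially many recursive calls, and Sections 4 and 5 give two ways of avoiding them.

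## 2. Stable plans and local minimizers

A *plan* is an integer feasible point of (1.2). Let $e_i$ be the $i$-th unit vector. A plan $x$ is *stable* if
$$f(x+e_i-e_j)\ge f(x)$$
whenever $x+e_i-e_j$ is a plan.

Moré and Vavasis test local optimality with derivatives. We use differences, which require neither smoothness nor strict concavity and give a neighborhood of known size.

**Theorem 2.1.** *If $x$ is stable, then $f(x+d)\ge f(x)$ for every real $d$ such that $x+d$ is feasible, $|d_i|\le1$ for all $i$, and $|d(S)|\le 1$ for all $S\in\mathcal L$. In particular, $x$ is a local minimizer of* (1.2).

**Proof.** Regard the singletons as additional members of $\mathcal L$, with costs $q_i$. The numbers $d(S)$ form a flow between the leaves of a tree. Decomposing this flow into paths gives
$$d=\sum_k\theta_k g_k,\qquad \theta_k>0,\qquad g_k=e_{i_k}-e_{j_k},$$
where each nonzero $g_k(S)$ has the sign of $d(S)$. Since $x+d$ is feasible and the bounds are integers, each $x+g_k$ is a plan.

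Let $s$ be the sign of $d(S)$. Concavity on a unit interval gives
$$h_S(x(S)+d(S))-h_S(x(S))\ \ge\ |d(S)|\,\big[h_S(x(S)+s)-h_S(x(S))\big].$$
We have $|d(S)|=\sum_k\theta_k|g_k(S)|$, so summation over $S$ yields
$$f(x+d)-f(x)\ge\sum_k\theta_k\,[f(x+g_k)-f(x)]\ge0. \qquad\square$$

## 3. A greedy rule for trees

Represent (1.2) by a rooted tree with three kinds of nodes. Each node $v$ has an interval $[L_v,U_v]$ of attainable totals.

- A *leaf* is a plant $i$. Its interval is $[0,u_i]$.
- A *sum node* joins two children $A$ and $B$. Its interval is $[L_A+L_B,\,U_A+U_B]$.
- A *cost node* represents a member $S$ of $\mathcal L$ and has one child $w$. Its interval is $[L_w,U_w]\cap[l_S,m_S]$.

From now on all intervals consist of integers. A *plan for $v$* assigns outputs to the leaves below $v$ and satisfies the bounds in this subtree. Its cost $f_v$ is the sum of the terms in the subtree.

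For each $t\in[L_v,U_v]$ we define a plan $X_v(t)$ with total $t$ and a *price* $\lambda_v(t)$. We always set $\lambda_v(L_v)=-\infty$, so the formulas for prices below refer to $t>L_v$.

At a leaf, $X_v(t)=t$ and $\lambda_v(t)=q_i(t)-q_i(t-1)$. This price is nonincreasing on $[1,u_i]$. At a cost node,
$$X_v(t)=X_w(t),\qquad \lambda_v(t)=\lambda_w(t)+h_S(t)-h_S(t-1). \tag{3.1}$$
At a sum node we use the following algorithm, whose argument is a limit $T\ge L_v$.

**Algorithm MERGE$(T)$.** Start at the position $(a,b)=(L_A,L_B)$, and repeat the following steps while there is a candidate.

1. The candidates of $A$ are the $a'$ with $a<a'\le\min(U_A,T-b)$, at prices $\lambda_A(a')$. The candidates of $B$ are the $b'$ with $b<b'\le\min(U_B,T-a)$, at prices $\lambda_B(b')$.
2. Choose a candidate of least price. Break ties in favor of $A$, and then in favor of the larger candidate.
3. Replace $a$ or $b$ by this candidate.

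For $t\in[L_v,U_v]$, MERGE$(t)$ ends with $a+b=t$. We set $X_v(t)=(X_A(a),X_B(b))$ and let $\lambda_v(t)$ be the price of the last step.

For strictly increasing prices this is the usual incremental method of convex resource allocation. For a concave plant it considers only the largest output that still fits. Ranking plants by an extreme marginal cost, and treating separately those that do not fit, is the idea behind Algorithm CKP of Moré and Vavasis.

**Lemma 3.1.** *Let step $j$ of* MERGE$(T)$ *have price $p_j$ and reach the total $t_j$, and put $t_0=L_v$.*

(1) *The prices $p_j$ are nondecreasing.*

(2) *If $t_j\le t\le T$, then* MERGE$(t)$ *makes the same first $j$ steps.*

(3) *We have $\lambda_v(t_j)=p_j$, and $\lambda_v(t)\ge p_j$ for $t_{j-1}<t\le\min(T,U_v)$.*

**Proof.** The set of candidates shrinks at every step, which gives (1). Lowering the limit to $t$ removes candidates but retains those chosen in the first $j$ steps. This gives (2) and $\lambda_v(t_j)=p_j$.

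If $t_{j-1}<t\le\min(T,U_v)$, then MERGE$(t)$ repeats the first $j-1$ steps and makes at least one more. Its later choices were all candidates at step $j$ of MERGE$(T)$, so their prices are at least $p_j$. □

The next result says that $\lambda_v$ bounds the true marginal costs of $X_v(t)$ from the correct sides, even though $X_v(t)$ and $X_v(t+1)$ may be far apart.

**Lemma 3.2.** *For every node $v$ and every $t\in[L_v,U_v]$, the plan $x=X_v(t)$ has the following properties.*

(1) *It is stable for $f_v$.*

(2) *If $x-e_j$ is a plan for $v$, then $f_v(x)-f_v(x-e_j)\le\lambda_v(t)$.*

(3) *If $x+e_i$ is a plan for $v$, then $f_v(x+e_i)-f_v(x)\ge\lambda_v(t+1)$.*

**Proof.** We use induction on the tree. The claims are immediate at a leaf, and (3.1) preserves them at a cost node. Let $v$ be a sum node, and let MERGE$(t)$ end at $(a,b)$.

Suppose that $a>L_A$ and $b<U_B$. The candidate $a$ was chosen at a position $(a^-,b^-)$ with $a^-<a$ and $b^-\le b$. Since $b+1\le t-a^-$, the point $b+1$ was then a candidate. Hence
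$$\lambda_A(a)\le\lambda_B(b+1).$$
By (2) for $A$ and (3) for $B$, no transfer from $A$ to $B$ lowers the cost. The same argument applies from $B$ to $A$, and transfers within a child are covered by induction. This proves (1).

By Lemma 3.1(1), $\lambda_v(t)=\max(\lambda_A(a),\lambda_B(b))$. This proves (2).

For (3), assume $t<U_v$, and let the last step of MERGE$(t+1)$ start at $(a^-,b^-)$. By Lemma 3.1(2), MERGE$(t)$ passes through this position, so $a^-\le a$ and $b^-\le b$. If $a<U_A$, then $a+1$ is a candidate in that last step, and so $\lambda_v(t+1)\le\lambda_A(a+1)$. Likewise $\lambda_v(t+1)\le\lambda_B(b+1)$ if $b<U_B$. Now apply (3) to the children. □

Lemma 3.2 and Theorem 2.1 give the following result.

**Theorem 3.3.** *If $v$ is the root, then $X_v(\gamma)$ is stable, and hence is a local minimizer of* (1.2). □

To compute this plan we use the largest total that is available at a given price and within a given limit. For $-\infty\le p<\infty$ and $T\ge L_v$, let
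$$R_v(p,T)=\max\{t\in[L_v,\min(T,U_v)]:\ \lambda_v(t)\le p\}.$$
It follows from the definition that
$$R_v(p,T')=R_v(p,T)\qquad\text{if}\quad R_v(p,T)\le T'\le T. \tag{3.2}$$

At a sum node, the *position at price $p$* is the position of MERGE$(T)$ after all steps of price at most $p$. No remaining candidate has price at most $p$. By Lemma 3.1, this position $(a,b)$ therefore satisfies
$$a=R_A(p,T-b),\qquad b=R_B(p,T-a),\qquad a+b=R_v(p,T). \tag{3.3}$$
The position is unchanged if $T$ is lowered to any $T'\ge a+b$.

## 4. Piecewise linear shipping costs

Each step of MERGE changes the limit of one child. If that child is then solved again, the work multiplies from level to level. We avoid this by raising the price in the whole tree at once. When a limit drops into another linear piece, we resume a computation stored for that piece.

In this section each $h_S$ is continuous and piecewise linear, with given integer breakpoints. Let $N$ be $n$ plus the total number of pieces. For a chain $S_1\subseteq\dots\subseteq S_r$ of members of $\mathcal L$, consider all sums of one slope from each of $h_{S_1},\dots,h_{S_r}$. Let $P\ge1$ be an upper bound, valid for every chain, on the number of distinct sums.

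Let $v$ be a cost node with child $w$, breakpoints $L_v=z_0<\dots<z_r=U_v$, and slope $c_j$ on $[z_{j-1},z_j]$. By (3.1), $R_v(p,T)$ is the largest among $L_v$ and those numbers
$$R_w\big(p-c_j,\ \min(T,z_j)\big),\qquad z_{j-1}<T, \tag{4.1}$$
that exceed the corresponding $z_{j-1}$. All but at most one of these numbers have a breakpoint as their limit.

The *state* $\sigma_v(p,T)$ consists of the *value* $R_v(p,T)$ and the following states of the children.

- At a sum node it contains $\sigma_A(p,T-b)$ and $\sigma_B(p,T-a)$, where $(a,b)$ is the position at price $p$. By (3.3), their values are $a$ and $b$.
- At a cost node with $z_{j-1}<T<z_j$ it contains $\sigma_w(p-c_j,T)$, and we call $w$ *active*. For other $T$ it contains no state of $w$.

An active child is retained even if its value is at most $z_{j-1}$, so that it does not yet contribute to the value of $v$. A state has size $O(N)$.

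For each piece $j$ of each cost node, a *table* stores the output of the following algorithm for the child $w$ and the limit $z_j$. The tables are built from the leaves upward.

**Algorithm SWEEP$(v,T)$.** Assume that $L_v\le T\le U_v$ and that the tables of all cost nodes in the subtree of $v$ are available. Set $p=-\infty$. Record $p$ and $\sigma_v(p,T)$, in which every value is the left endpoint of its node. While $R_v(p,T)<T$:

1. Compute $p'=\nu_v(p,T)$, defined below.
2. Compute $\sigma_v(p',T)$ from $\sigma_v(p,T)$.
3. Record the new price and state, and set $p=p'$.

The *next price* $\nu_v(p,T)$ is defined recursively on the state. A minimum over an empty set is $+\infty$.

- At leaf $i$ it is $\lambda_v(\min(T,u_i))$ if the value is less than $\min(T,u_i)$, and $+\infty$ otherwise.
- At a sum node it is the smaller of the next prices of the two children.
- At a cost node it is the least number exceeding $p$ among those of the form $\pi+c_j$, where $j$ is any piece and $\pi$ is a price in table $j$. If $w$ is active in piece $j$, the number $\nu_w(p-c_j,T)+c_j$ is included in this minimum.

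Thus $\nu_v(p,T)>p$.

We verify the algorithm by induction on the tree. The induction hypothesis is that each table already built, say for $(w,z_j)$, has the following property.

(T) *For every $p$, the state $\sigma_w(p,z_j)$ is the one recorded at the last price not exceeding $p$. If its value is less than $z_j$, then $\nu_w(p,z_j)$ is the next recorded price.*

We first show that lowering a limit requires no new search.

**Lemma 4.1.** *Let $R_v(p,T)\le T'\le T$. Then $\sigma_v(p,T')$ can be computed from $\sigma_v(p,T)$ with $O(N)$ operations and table look-ups. Moreover, $\nu_v(p,T')\ge\nu_v(p,T)$.*

**Proof.** The value of $v$ is unchanged by (3.2). At a leaf the inequality holds because its prices are nonincreasing. At a sum node the position $(a,b)$ is unchanged. We recursively lower the limits of the children to $T'-b\ge a$ and $T'-a\ge b$.

Let $v$ be a cost node. If $w$ is not active for $T'$, we discard any state of $w$. This can only raise the next price.

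Otherwise $z_{j-1}<T'<z_j$ for some $j$. The state
$$\sigma_w(p-c_j,\min(T,z_j))$$
is available. It is part of $\sigma_v(p,T)$ if $T<z_j$, and it is in table $j$ if $T\ge z_j$. By (4.1), its value is either at most $z_{j-1}$ or at most $R_v(p,T)$. In both cases the value is at most $T'$, so we may recursively lower its limit to $T'$.

The next price of this state, increased by $c_j$, occurs in the minimum that defines $\nu_v(p,T)$. For a stored state this follows from (T), since its value is at most $T'<z_j$. Lowering the limit does not decrease this next price, by induction. The other terms of the minimum do not depend on the limit, so the inequality follows.

The recursion visits each node at most once. □

**Lemma 4.2.** *Let $p<p'\le\nu_v(p,T)$, with $p'$ finite.*

(1) *If $p'<\nu_v(p,T)$, then the state and the next price are the same at $p'$ as at $p$.*

(2) *The state $\sigma_v(p',T)$ can be computed from $\sigma_v(p,T)$ with $O(N^2)$ operations and table look-ups.*

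**Proof.** Both claims are clear at a leaf.

At a cost node, raise the price of the active child, if there is one, and read the other numbers in (4.1) from the tables. Under the assumption of (1), none of these numbers changes, by induction and (T). Neither does the minimum defining $\nu_v$.

At a sum node, let $(a,b)$ be the position at price $p$. Claim (1) for the children shows that no candidate has price less than $\nu_v(p,T)$. So the position is constant for prices in $[p,\nu_v(p,T))$, and (1) follows.

By the tie rule, the steps of price $p'$ lead to the position
$$a'=R_A(p',T-b),\qquad b'=R_B(p',T-a'). \tag{4.2}$$
We therefore proceed as follows.

1. Raise the price of $A$ to $p'$.
2. Lower the limit of $B$ to $T-a'$.
3. Raise the price of $B$ to $p'$.
4. Lower the limit of $A$ to $T-b'$.

Lemma 4.1 applies in steps 2 and 4 because $b\le T-a'$ and $a'\le T-b'$. The induction hypothesis applies in step 3 because step 2 does not decrease the next price of $B$.

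The price is raised at most once at each node, and Lemma 4.1 is used twice at each sum node. This gives the bound in (2). □

If $R_v(p,T)<T\le U_v$, then Lemma 4.2(1) shows that $\nu_v(p,T)\le\lambda_v(T)<\infty$. Hence every iteration of SWEEP is defined. It remains to count the iterations.

**Lemma 4.3.** *Algorithm* SWEEP *ends after at most $NP+1$ iterations, and its output has property* (T).

**Proof.** Attach a *base price* to each leaf $i$ with $u_i>0$, namely its price at full capacity. For each table already built in the subtree of $v$, attach its final price as a base price to the node at which that sweep was run. There are at most $N$ base prices.

Let $E$ be the set of numbers obtained by taking a base price and adding one slope from each cost node above its node, up to and including $v$. These cost nodes form a chain, so $|E|\le NP$. We show that every iteration except possibly the last has its price in $E$. By induction, the corresponding statement holds for the earlier sweeps.

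Expand the recursive definition of $p'=\nu_v(p,T)$ into a single minimum. A term that comes from a table belongs to $E$, by induction or because it comes from the final price of that table. A finite term that comes from a leaf whose limit is at least its capacity also belongs to $E$.

Suppose that $p'\notin E$. Then every term attaining the minimum comes from a leaf whose limit is less than its capacity. We claim that this condition forces $R_v(p',T)=T$, and we argue by induction on the state.

- At such a leaf the value rises to the limit.
- At a cost node the minimum is attained through the active child. Its value rises to $T>z_{j-1}$, so the value of $v$ is $T$ by (4.1).
- At a sum node, if $A$ attains the minimum, then $a'=T-b$ in (4.2). Otherwise $a'=a$ by Lemma 4.2(1), and $b'=T-a$.

Thus an iteration with $p'\notin E$ is the last. Since prices increase strictly, there are at most $NP+1$ iterations.

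At termination, every node in the state has value equal to its limit. Indeed, this property passes from a sum node to its children by (3.3), and from a cost node to an active child by (4.1). The state is therefore the same for all larger prices. Together with Lemma 4.2(1), this proves (T). □

Once the tables are built, we recover the plan of Theorem 3.3 from the top down. The root receives the total $\gamma$, and a cost node passes its total to its child. A sum node $v$ with total $t$ runs SWEEP$(v,t)$ and passes the final values $a$ and $b$ to its children.

There is one sweep for each piece and one for each sum node, hence at most $N$ sweeps. Each has at most $NP+1$ iterations, and a table look-up is a binary search. We have proved our main result.

**Theorem 4.4.** *Assume that the $q_i$ are concave, that the $h_S$ are continuous and piecewise linear, and that all bounds and breakpoints and $\gamma$ are integers. A stable plan, and hence a local minimizer of* (1.2)*, can be computed with $O(N^4P\log(NP))$ operations.* □

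If the slopes are integers of magnitude at most $H$, we may take $P=2HN+1$. If there are only $d$ distinct slopes, of any size, we may take $P=(N+1)^{d-1}$. The latter bound holds because a sum along a given chain is determined by the number of times each slope is used.

In lot sizing with backlogging at constant rates $\alpha$ and $\beta$,
$$h_k(y)=\alpha\max(y-D_k,0)+\beta\max(D_k-y,0),\qquad D_k=d_1+\dots+d_k.$$
Here $N\le3n$ and $d=2$.

**Corollary 4.5.** *Consider lot sizing with backlogging at constant holding and backlog rates, with arbitrary concave production costs and arbitrary integer capacities, demands and inventory bounds. A local minimizer can be computed with $O(n^5\log n)$ operations.* □

Rounding gives an approximate result for more general shipping costs. The error is measured against the cost of shipping one unit, and does not grow with the total output.

**Corollary 4.6.** *Suppose that the range of each $h_S$ is divided by given integer breakpoints into intervals on which $h_S$ is concave, and that $|h_S(t)-h_S(t-1)|\le H$ throughout. For $0<\varepsilon\le1$, a plan that no unit transfer improves by more than $\varepsilon H$ can be computed with a number of operations polynomial in $n$, the number of intervals, $1/\varepsilon$ and $\log\sum_i u_i$.*

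**Proof.** We may assume that $H>0$ and $\mathcal L\neq\emptyset$. Round each difference $h_S(t)-h_S(t-1)$ down to a multiple of $\varepsilon H/|\mathcal L|$. On each given interval the rounded differences are monotone and take $O(|\mathcal L|/\varepsilon)$ values, so their breakpoints can be found by bisection.

Apply Theorem 4.4 to the resulting piecewise linear costs, with $P=O(|\mathcal L|^2/\varepsilon)$. A unit transfer changes each $x(S)$ by at most one. Its true and rounded costs therefore differ by at most $\varepsilon H$. □

## 5. Lot sizing with general concave costs

We now consider (1.1) with every $q_k$ and $h_k$ concave on its whole range. The number of prices may be exponential, so a different method is needed. We may assume that $n\ge2$ and that all $u_k\ge1$.

Let $v_0$ be a leaf of capacity zero. Let $v_k$ be the cost node for $h_k$. Its child is the sum of $A=v_{k-1}$ and the leaf $B$ for period $k$.

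The *profile* of a node $v$ at $T$ is the list of distinct values of $R_v(p,T)$ as $p$ varies, together with their prices. Equivalently, it lists the points $t\le\min(T,U_v)$ whose price is less than that of every later point up to $\min(T,U_v)$.

Let $\beta_k=q_k(u_k)-q_k(u_k-1)$. Call a total $t$ of $A=v_{k-1}$ *cheap* if $\lambda_A(t)\le\beta_k$. Call period $k$ *full at $T$* if there is no cheap point in $(T-u_k,T]$, that is, if
$$R_A(\beta_k,T)\le T-u_k.$$

**Lemma 5.1.** *Let $T\in[L_{v_k},U_{v_k}]$. Put $T^-=T-u_k$ if period $k$ is full at $T$, and $T^-=T$ otherwise. The profile of $v_k$ at $T$ has at most $k+1$ points. Given $T^-$ and the profile of $v_{k-1}$ at $T^-$, this profile and all steps of* MERGE$(T)$ *can be computed with $O(k)$ operations.*

**Proof.** The best candidate of $B$ is $\min(u_k,T-a)$, and its price is at least $\beta_k$. Hence $B$ moves at most once. Until it moves, $a$ runs through the profile of $A$ at $T$. Since ties favor $A$, the point $a_0=R_A(\beta_k,T)$ is reached before $B$ moves.

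If $a_0>T-u_k$, any move of $B$ brings the total to $T$ and ends the algorithm. So the profile of $A$ at $T$ determines all steps.

If $a_0\le T-u_k$, the next step sets $b=u_k$. After that, $a$ runs through the points beyond $a_0$ in the profile of $A$ at $T-u_k$. By (3.2), the profiles at $T$ and at $T-u_k$ have the same points of price at most $\beta_k$. So the profile at $T-u_k$ determines all steps.

By induction there are at most $k$ steps, with totals $t_j$ and prices $p_j$. By Lemma 3.1(3), a point in $(t_{j-1},t_j)$ has price at least $p_j$ at the sum node. Since $h_k(t)-h_k(t-1)$ is nonincreasing, such a point, if it exceeds $L_{v_k}$, still has a price at least that of $t_j$ at $v_k$.

The profile of $v_k$ therefore consists of $L_{v_k}$ and some of the $t_j$. One backward scan selects them. □

Deciding whether a period is full would itself take a recursive call, and two calls at each level lead to exponential work. We store these decisions instead.

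The *cells* of period $k$ are the intervals $(iu_k,(i+1)u_k]$ for integer $i$. Period $k$ is full at $T$ exactly when both of the following hold.

- The cell containing $T$ has no cheap point at most $T$.
- The preceding cell has no cheap point greater than $T-u_k$.

Thus the least and greatest cheap points of two cells decide the question. Also, within one cell, the limits at which period $k$ is full form an interval.

To *tabulate* a cell is to find its least and greatest cheap points, or to find that it has none. The profile of $v_{k-1}$ at the right endpoint gives the greatest, and bisection on the limit gives the least. Limits below $L_{v_{k-1}}$ need no computation. This takes at most
$$\Lambda=1+\lceil\log_2\max_j u_j\rceil$$
profiles of $v_{k-1}$, all at limits in the cell.

**Algorithm PROFILE$(k,T)$.** If $k=0$, return the point $0$ with price $-\infty$. Otherwise:

1. Replace $T$ by $\min(T,U_{v_k})$.
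2. Tabulate the cell of period $k$ containing $T$ and the preceding cell, unless this has been done before. Use PROFILE$(k-1,\cdot)$ for this purpose.
3. Determine $T^-$, call PROFILE$(k-1,T^-)$, and apply Lemma 5.1.

To recover the plan of Theorem 3.3, set $y_n=\gamma$ and call PROFILE$(k,y_k)$ for $k=n,\dots,1$. The last position of MERGE$(y_k)$ is $(y_{k-1},x_k)$.

The running time depends on the number $K_k$ of cells of period $k$ that are ever tabulated. Fix $\rho\ge1$. A *$\rho$-ascent* is a sequence of periods $k_1<\dots<k_r$ with $u_{k_{i+1}}>\rho\,u_{k_i}$ for all $i<r$. Let $s(k)\ge1$ be the greatest length of a $\rho$-ascent that starts at $k$.

**Lemma 5.2.** *For every period $k$, we have $K_k\le(30\,n^2\rho\Lambda)^{s(k)}$.*

**Proof.** Fix $k$. Call a period $j>k$ *large* if $u_j>\rho u_k$, and *small* otherwise. Let $Z_j$ be the set of limits that occur in step 2 at level $j$ during the whole computation. We cover $Z_j$ by disjoint intervals, for $j=n,\dots,k$, starting from $Z_n=\{\gamma\}$.

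The recovery of the plan adds one point at each level. Neither the truncation in step 1 nor the merging of overlapping intervals increases the number of intervals or their total length.

If $j$ is small, every call made from a limit $T\in Z_j$ has its limit in $[T-2u_j,T+u_j]$. It suffices to lengthen each interval by $3u_j\le3\rho u_k$.

If $j$ is large, divide each of its $K_j$ tabulated cells into at most three intervals, on each of which $T\mapsto T^-$ is a translation. These intervals cover $Z_j$. Intersecting them with the current cover adds at most $3K_j$ intervals, and translating the parts adds no length. The calls made for tabulation add at most $\Lambda K_j$ single points.

Let $M$ be the maximum of $1$ and the numbers $K_j$ for large $j$. At every level the number of intervals is at most
$$C=n+(\Lambda+3)\sum_{j\text{ large}}K_j\le 5n\Lambda M.$$
The final total length is at most $3n\rho u_kC$. An interval of length $\ell$ causes at most $\ell/u_k+3$ cells of period $k$ to be tabulated. Hence
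$$K_k\le(3n\rho+3)C\le30\,n^2\rho\Lambda M.$$
Every large $j$ has $s(j)\le s(k)-1$, so the result follows by induction on $s(k)$. □

Every call to PROFILE belongs to a chain of calls made through step 3. Such a chain starts either in the recovery of the plan or in the tabulation of a cell, so there are at most $n+\Lambda\sum_kK_k$ chains. By Lemma 5.1, each chain takes $O(n^2)$ operations and $O(n)$ searches among the stored cells. Lemma 5.2 now gives the following result.

**Theorem 5.3.** *Assume that all $q_k$ and $h_k$ in* (1.1) *are concave and that the bounds and $\gamma$ are integers. If $\rho\ge1$ and no $\rho$-ascent is longer than $s$, then a stable plan, and hence a local minimizer, can be computed with $(n\rho\Lambda)^{O(s)}$ operations.* □

The algorithm does not need to know $\rho$ or $s$. For nonincreasing capacities we may take $\rho=s=1$. Nondecreasing capacities reduce to this case by reversing time, because $h_k$ is a concave function of $x_{k+1}+\dots+x_n=\gamma-y_k$.

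If the capacities lie in $s$ intervals of the form $[a,\rho a]$, an ascent uses each interval at most once. The bound is then polynomial for fixed $s$ and polynomially bounded $\rho$, in whatever order the capacities occur. We do not know whether a polynomial bound holds for general concave inventory costs when the capacities both rise and fall through an unbounded number of scales.
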